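# A SIMPLIFIED GAUSS-NEWTON METHOD UNDER A TWO-SIDED NONLINEARITY CONDITION

Claude

*Autonomous unpublished manuscript*

#### Abstract

Gauss-Newton methods for a nonlinear ill-posed equation $F(x)=y$ in Hilbert spaces which use only the derivative $A=F'(x_0)$ are usually analysed under the assumption that $F'(x)$ differs from $A$ either by a factor on the left or by a factor on the right. We introduce a condition, with a constant $\theta<1$, which allows both factors at once. It is equivalent to a uniform stability estimate for the regularized fixed point equation. Under this condition, and for $x_0$ close enough to the solution, a simplified Gauss-Newton method which updates the $j$-th spectral band of $A$ at every $2^{j-1}$-th step is order optimal for general source conditions. For noise level $\delta$ and Hölder smoothness $\nu$ it uses $O(\delta^{-\gamma/(2\nu+1)})$ values of $F$, where $1/\gamma=\log_2(1/\theta)+O(1)$. For injective $A$ with singular values asymptotic to a power, and $\nu>0$, we prove a worst case lower bound of the same form for all deterministic methods, even if they may compute all derivatives of $F$ at every iterate. The condition is verified locally for a semilinear backward heat equation, and for the recovery of a potential in the one-dimensional heat equation from a boundary trace. In the second problem both one-sided conditions fail near the zero potential.

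## 1. Introduction

Let $X$ and $Y$ be real Hilbert spaces and let $F:D(F)\subset X\to Y$. We wish to approximate a solution $x^\dagger$ of the ill-posed equation

$$F(x)=y \tag{1.1}$$

from an initial guess $x_0$ and data $y^\delta$ with

$$\|y-y^\delta\|\le\delta,\qquad\delta>0. \tag{1.2}$$

The iteratively regularized Gauss-Newton method of Bakushinskii [2], studied further in [4] and [12], linearizes $F$ anew at each step. Mahale and Nair [17] showed that the single operator $A:=F'(x_0)$ can be enough. Their simplified method is

$$x_{k+1}=x_0-g_{\alpha_k}(A^*A)A^*\big[F(x_k)-y^\delta-A(x_k-x_0)\big], \tag{1.3}$$

where $g_\alpha$ is a regularizing filter and $\alpha_k$ decreases to zero. They imposed the source condition

$$x^\dagger-x_0=\varphi(A^*A)^{1/2}w,\qquad\|w\|\le\rho, \tag{1.4}$$

and obtained an error of order $\rho\sqrt{\psi^{-1}(\delta^2/\rho^2)}$, where $\psi(\lambda):=\lambda\varphi^{-1}(\lambda)$ is assumed to be convex. Their proof rests on a factorization

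$$F'(x)=L_xA,\qquad\|I-L_x\|\le C_0, \tag{1.5}$$

with $C_0<1/2$ and further restrictions on $C_0$. This is closely related to the tangential cone condition of [10]. Jin [11] proved order optimality for a class of such methods with an a posteriori stopping rule; see also [7].

A second line of work assumes range invariance,

$$F'(x)=AS_x,\qquad\|I-S_x\|\le C_0 \tag{1.6}$$

(cf. [6]). Kaltenbacher [13], [14] has proved convergence and rates for frozen Newton methods under a difference form of (1.6). She obtains this form for several problems with boundary data by enlarging the parameter space.

Condition (1.5) says that the nonlinearity acts after the smoothing operator $A$, and (1.6) says that it acts before $A$. In many problems it acts on both sides, or throughout a smoothing evolution. Factorizations with two factors are used in [16] to compare degrees of ill-posedness, but we know of no convergence theory for frozen methods in this situation.

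The two existing arguments cannot simply be combined. Under (1.5) the step (1.3) contracts the distance $\|A(u-v)\|$, and under (1.6) it contracts $\|u-v\|$. With both factors present it need not contract any norm. For instance, if

$$A=\begin{pmatrix}1&0\\0&\sigma\end{pmatrix},\qquad F'(x^\dagger)=\begin{pmatrix}1&0\\-\theta&1\end{pmatrix}A\begin{pmatrix}1&\theta\\0&1\end{pmatrix},$$

then the limiting iteration matrix $I-A^{-1}F'(x^\dagger)$ has trace $\theta^2/\sigma$. This is unbounded as $\sigma\to0$, however small $\theta>0$ may be.

In this paper we replace (1.5) and (1.6) by the requirement

$$|\langle F(u)-F(v)-A(u-v),z\rangle|\le\theta\big(\|u-v\|\,\|A^*z\|+\|F(u)-F(v)\|\,\|z\|\big) \tag{1.7}$$

for $u,v$ near $x_0$ and all $z\in Y$. By the Cauchy-Schwarz inequality, every map $F$ satisfies (1.7) with $\theta=1$. We show that any $\theta<1$ is enough for local order optimal regularization with one derivative.

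### 1.1. The new method and the new stopping rule

Let $Q>1$, $K\ge1$ and $\tau>1$ be as in Assumption 2.2 below. We use the filter

$$g_\alpha(\lambda)=\begin{cases}0,&\lambda<\alpha/K^2,\\ 1/(\lambda+\alpha),&\alpha/K^2\le\lambda<K^2\alpha,\\ 1/\lambda,&\lambda\ge K^2\alpha.\end{cases}$$

For $\sigma>0$ we put

$$R_\sigma:=g_{\sigma^2}(A^*A)A^*,\qquad |h|_\sigma:=\big(\|h\|^2+\sigma^{-2}\|Ah\|^2\big)^{1/2},$$

$$N(x):=F(x)-y^\delta-A(x-x_0),\qquad\Phi_\sigma(x):=x-x_0+R_\sigma N(x).$$

Thus the zeros of $\Phi_\sigma$ are the fixed points of (1.3) for $\alpha_k=\sigma^2$. Fix $\sigma_0>K\|A\|$ and let $\sigma_j:=\sigma_0Q^{-j}$. In all symbols indexed by $\sigma$, an integer subscript $j$ stands for $\sigma_j$. Note that $R_0=0$, and let $D_j:=R_j-R_{j-1}$.

The method runs in stages $n=1,2,\dots$, beginning with $x_0^\delta:=x_0$. Stage $n$ starts from $x^{(0)}:=x_{n-1}^\delta$ and computes

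$$x^{(k+1)}=x_0-\sum_{j=1}^nD_jN\big(x^{(k_j)}\big),\qquad k_j:=2^{j-1}\lfloor k/2^{j-1}\rfloor. \tag{1.8}$$

It ends at the first multiple $k\ge0$ of $2^{n-1}$ for which

$$|\Phi_n(x^{(k)})|_n\le\delta/\sigma_n, \tag{1.9}$$

and we set $x_n^\delta:=x^{(k)}$. The stopping index $n_\delta$ is the first $n\ge0$ with

$$\|F(x_n^\delta)-y^\delta\|\le\tau\delta. \tag{1.10}$$

Each step needs one new value of $F$ and no new derivative.

If every $k_j$ were replaced by $k$, then (1.8) would be (1.3). The only change is that the $j$-th term is refreshed once in $2^{j-1}$ steps. For $K=1$ the operators $R_j$ are spectral cut-offs, and (1.8) becomes

$$x^{(k+1)}=x^{(k)}-R_{j(k)}\big(F(x^{(k)})-y^\delta\big),$$

where $j(k)$ is the largest $j\le n$ such that $2^{j-1}$ divides $k$. The regularization levels then follow the ruler sequence $n,1,2,1,3,1,2,1,4,\dots$. This pattern is that of the multigrid W-cycle [9]. A similar recursion for step sizes in convex minimization appears in [15].

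Our results are as follows.

- Condition (1.7) includes (1.5) and (1.6) for every $C_0<1$. It is equivalent to a stability estimate for the fixed points of (1.3) with the Tikhonov filter (Section 2).
- Suppose that (1.7) holds with $\theta<1$ on a ball about $x_0$ whose radius is large compared with $\|x^\dagger-x_0\|$. Then (1.8)–(1.10) is order optimal under (1.4), without saturation and without convexity of $\psi$ (Theorem 3.3).
- The number of steps is bounded by a power of $1/\delta$. For injective, mildly ill-posed $A$ and Hölder source conditions, every deterministic order optimal method needs such a power in the worst case, whether or not it updates the derivative. The ratio of the two exponents tends to one as $\theta\to0$ (Theorem 4.1 and Corollary 4.2).
- Condition (1.7) holds on small $L^2$ balls for the backward heat equation with a reaction term whose derivative is bounded and Lipschitz. It also holds on small $L^2$ balls for a one-dimensional potential problem with boundary data (Section 5).

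## 2. Basic assumptions

Until Section 4, $A:X\to Y$ may be any bounded linear operator, and $F$ need not be differentiable.

**Assumption 2.1.** There are $r\in(0,\infty]$ and $\theta\in(0,1)$ such that $B:=\{x\in X:\|x-x_0\|\le r\}\subset D(F)$ and (1.7) holds for all $u,v\in B$ and $z\in Y$.

We write

$$\kappa:=\frac{\theta}{\sqrt{1-\theta^2}},\qquad\Lambda:=\frac{2}{\sqrt{1-\theta^2}}.$$

**Assumption 2.2.** The parameters $Q>1$, $K\ge1$ and $\tau$ satisfy

$$\kappa\,(Q-1+2Q/K)\le1/7,\qquad\tau\ge1+4\Lambda.$$

For every $\theta<1$ one can take

$$Q=1+\frac1{14\kappa},\qquad K=2+28\kappa. \tag{2.1}$$

If $\kappa<1/21$, one can also take $K=1$ and $Q=1/(21\kappa)$.

When $u,v\in B$ are given, we abbreviate $\Delta x:=u-v$ and $\Delta F:=F(u)-F(v)$, and similarly for other maps. In particular $\Delta N=\Delta F-A\Delta x$. Inequality (1.7) holds for the pair $u,v$ whenever there is an $h\in X$ with

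$$\|\Delta x-h\|\le\theta\|\Delta x\|,\qquad\|\Delta F-Ah\|\le\theta\|\Delta F\|, \tag{2.2}$$

because $\Delta N=A(h-\Delta x)+(\Delta F-Ah)$.

**Proposition 2.3.** *Let $\theta<1$. Then (1.7) holds on $B$ in each of the following cases.*

(a) *$\|\Delta N\|\le\theta\|\Delta F\|$ for all $u,v\in B$.*

(b) *Condition (1.5) holds on $B$ with $C_0=\theta$.*

(c) *Condition (1.6) holds on $B$ with $C_0=\theta$.*

(d) *$F=G\circ A\circ H$, where $G:Y\to Y$ and $H:B\to X$ are Lipschitz with constant $L\ge1$ and strongly monotone with constant $m\in(0,1]$, and $\theta^2\ge1-m^2/L^4$.*

*Proof.* In case (a), take $h=\Delta x$ in (2.2).

In case (b), the mean value inequality gives $\|\Delta N\|\le\theta\|A\Delta x\|$. Then $h=(1-\theta^2)\Delta x$ satisfies (2.2), since

$$\|\Delta F-Ah\|^2-\theta^2\|\Delta F\|^2=(1-\theta^2)\big(\|\Delta N\|^2-\theta^2\|A\Delta x\|^2\big)\le0 .$$

In case (c), the mean value theorem gives $|\langle\Delta N,z\rangle|\le\theta\|\Delta x\|\|A^*z\|$.

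In case (d), let $c=m/L^2$ and $h=c\,\Delta H$. Then $\|\Delta x-h\|^2\le(1-m^2/L^2)\|\Delta x\|^2$ and

$$\|\Delta F-Ah\|^2\le\|\Delta F\|^2-(2cm-c^2)\|A\Delta H\|^2\le(1-m^2/L^4)\|\Delta F\|^2.\qquad\square$$

With the Tikhonov filter, initial guess $\xi$ and data $\eta$, the fixed points of (1.3) are the solutions of

$$\alpha(x-\xi)+A^*(F(x)-\eta)=0. \tag{2.3}$$

The next result identifies (1.7) as the exact condition for this equation to be stable in the norm of the Tikhonov functional. For $k\in Y$ and $u,v\in B$, put

$$[k]_\sigma:=\|(AA^*+\sigma^2I)^{-1/2}k\|,\qquad d_\sigma(u,v):=\big(\|\Delta x\|^2+\sigma^{-2}\|\Delta F\|^2\big)^{1/2},$$

and let $J_\sigma:=A^*(AA^*+\sigma^2I)^{-1}$.

**Proposition 2.4.** *For $\theta\in(0,1)$ the following are equivalent.*

(i) *Inequality (1.7) holds on $B$.*

(ii) *$[\Delta N]_\sigma\le\theta\,d_\sigma(u,v)$ for all $u,v\in B$ and $\sigma>0$.*

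(iii) *Whenever $\alpha>0$ and $u,v\in B$ solve (2.3) for $(\xi,\eta)$ and $(\xi',\eta')$ in $X\times Y$, respectively,*

$$\alpha\|u-v\|^2+\|F(u)-F(v)\|^2\le\frac{\alpha\|\xi-\xi'\|^2+\|\eta-\eta'\|^2}{1-\theta^2}.$$

*Proof.* We have

$$[k]_\sigma=\sup_{z\ne0}\frac{\langle k,z\rangle}{(\|A^*z\|^2+\sigma^2\|z\|^2)^{1/2}},\qquad\inf_{\sigma>0}\,(a^2+\sigma^{-2}b^2)(c^2+\sigma^2d^2)=(ac+bd)^2$$

for $a,b,c,d\ge0$. Hence (i) and (ii) are equivalent.

Let $\alpha=\sigma^2$, and give $X\times Y$ the norm $(\|h\|^2+\|k\|^2/\alpha)^{1/2}$. The orthogonal complement of the graph of $A$ is $\{(h,k):\alpha h+A^*k=0\}$. With $z=(AA^*+\alpha I)^{-1}\Delta N$ and $h=\Delta x+A^*z$, we have the orthogonal decomposition

$$(\Delta x,\Delta F)=(h,Ah)+(-A^*z,\alpha z).$$

Therefore

$$d_\sigma(u,v)^2=|\Delta x+J_\sigma\Delta N|_\sigma^2+[\Delta N]_\sigma^2. \tag{2.4}$$

Equation (2.3) says that $(x,F(x))$ and $(\xi,\eta)$ have the same orthogonal projection onto the graph of $A$. So, for given $u$ and $v$, the least possible value of the numerator in (iii) is $\alpha|\Delta x+J_\sigma\Delta N|_\sigma^2$. By (2.4), (iii) is equivalent to (ii). $\square$

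Statement (ii) means that every secant of the graph of $F$ makes an angle of at most $\arcsin\theta$ with the graph of $A$, for every $\alpha$. The link between such a gap of graphs and the stability of a feedback equation is well known in control theory; see [8].

## 3. Error analysis

### 3.1. Background results

Assumptions 2.1 and 2.2 are in force throughout this section. For $\beta>0$, let $P_\beta$ be the spectral projection of $A^*A$ for the interval $[0,\beta^2)$. We shall often use

$$\|h\|\le|h|_{j-1}\le|h|_j\le Q\,|h|_{j-1}.$$

**Lemma 3.1.** *For $h\in X$, $k\in Y$, $u,v\in B$, $\sigma>0$ and $j\ge1$,*

$$|h+R_\sigma(k-Ah)|_\sigma\le\sqrt2\,\big(\|P_{K\sigma}h\|+\|k\|/\sigma\big), \tag{3.1}$$

$$d_\sigma(u,v)\le\Lambda\,|\Delta\Phi_\sigma|_\sigma, \tag{3.2}$$

$$|D_j\Delta N|_j\le\frac16|\Delta\Phi_{j-1}|_{j-1},\qquad|D_j\Delta N|_{j-1}\le\frac1{6Q}|\Delta\Phi_j|_j. \tag{3.3}$$

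*Proof.* Write $g=g_{\sigma^2}$. The function $|1-\lambda g(\lambda)|\sqrt{1+\lambda/\sigma^2}$ is at most $\sqrt2$ and vanishes for $\lambda\ge K^2\sigma^2$. Also $g(\lambda)\sqrt{\lambda(\lambda+\sigma^2)}\le\sqrt2$. These two bounds give (3.1).

For a bounded Borel function $\chi$ and $\sigma,\sigma'>0$, the spectral theorem gives

$$|\chi(A^*A)A^*k|_\sigma\le\frac1\sigma\sup_{\lambda\ge0}\Big(|\chi(\lambda)|\sqrt{\lambda(\lambda+\sigma^2)(\lambda+\sigma'^2)}\Big)\,[k]_{\sigma'}. \tag{3.4}$$

The definition of the filter shows that

$$\sqrt\lambda\,\Big|g_{\sigma^2}(\lambda)-\frac1{\lambda+\sigma^2}\Big|\le\frac{\sigma}{K(\lambda+\sigma^2)}. \tag{3.5}$$

Hence $|(R_\sigma-J_\sigma)k|_\sigma\le[k]_\sigma/K$.

Let $a:=|\Delta x+J_\sigma\Delta N|_\sigma$. By (2.4) and Proposition 2.4(ii), we have $[\Delta N]_\sigma\le\kappa a$ and $d_\sigma(u,v)\le\Lambda a/2$. Since $\Delta\Phi_\sigma=\Delta x+R_\sigma\Delta N$ and $\kappa/K\le1/14$, we get $a\le|\Delta\Phi_\sigma|_\sigma+a/14$. This proves (3.2), together with

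$$[\Delta N]_\sigma\le\tfrac{14}{13}\,\kappa\,|\Delta\Phi_\sigma|_\sigma. \tag{3.6}$$

Finally, let $W(\lambda):=\sqrt{(\lambda+\sigma_j^2)(\lambda+\sigma_{j-1}^2)}$. By the Cauchy-Schwarz inequality, $W(\lambda)\ge\sqrt\lambda\,(\sigma_{j-1}+\sigma_j)$. So

$$\sqrt\lambda\,W(\lambda)\Big(\frac1{\lambda+\sigma_j^2}-\frac1{\lambda+\sigma_{j-1}^2}\Big)=\frac{\sqrt\lambda\,(\sigma_{j-1}^2-\sigma_j^2)}{W(\lambda)}\le(Q-1)\sigma_j.$$

For both $\sigma=\sigma_j$ and $\sigma=\sigma_{j-1}$, the right side of (3.5) multiplied by $W(\lambda)$ is at most $Q\sigma_j/K$. With $m:=Q-1+2Q/K$, inequality (3.4) now yields

$$|D_jk|_j\le m\,[k]_{j-1},\qquad|D_jk|_{j-1}\le\frac mQ\,[k]_j.$$

Since $\frac{14}{13}\kappa m\le\frac2{13}<\frac16$, the estimates (3.3) follow from (3.6). $\square$

For $n\ge1$, $x\in B$ and $p\in X$, the *$n$-cycle from $x$ with target $p$* is the sequence

$$x^{(0)}=x,\qquad x^{(k+1)}=x_0+p-\sum_{j=1}^nD_jN\big(x^{(k_j)}\big),\quad0\le k<2^{n-1}. \tag{3.7}$$

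Its last element is denoted by $x^+$. Stage $n$ of the method consists of consecutive $n$-cycles with target $0$.

The next proposition shows that a cycle at least halves the defect in the equation $\Phi_n(\cdot)=p$. Two estimates in different norms are carried through the induction. This is what allows $Q$ to be of order $1/\theta$.

**Proposition 3.2.** *Let $s:=p-\Phi_n(x)$, and suppose that the closed ball $\mathcal B$ with centre $x$ and radius $3\Lambda|s|_n$ lies in $B$. Then the $n$-cycle is well defined and stays in $\mathcal B$. The new defect $s^+:=p-\Phi_n(x^+)$ satisfies*

$$|s^+|_n\le\frac12|s|_{n-1},\qquad|s^+|_{n-1}\le\frac1{2Q}|s|_n. \tag{3.8}$$

*Moreover, $d_n(x^+,x)\le\frac32\Lambda|s|_n$, and the closed ball with centre $x^+$ and radius $3\Lambda|s^+|_n$ lies in $\mathcal B$.*

*Proof.* The last sentence follows from the others. Indeed, $|s^+|_n\le\frac12|s|_n$, and (3.2) gives $d_n(x^+,x)\le\Lambda|s-s^+|_n$.

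We argue by induction on $n$. Put $p':=p-D_nN(x)$, so that $p'-\Phi_{n-1}(x)=s$. We first show that the cycle stays in $\mathcal B$ and that $\tilde s:=p'-\Phi_{n-1}(x^+)$ satisfies

$$|\tilde s|_{n-1}\le\frac1{4Q}|s|_{n-1}. \tag{3.9}$$

If $n=1$, then $x^+=x_0+p'=x+s\in\mathcal B$ and $\tilde s=0$.

Let $n\ge2$. In (3.7) we always have $k_n=0$. Hence the $n$-cycle consists of two consecutive $(n-1)$-cycles with target $p'$. The induction hypothesis applies to the first of them, because $|s|_{n-1}\le|s|_n$. By the inclusion of balls it also applies to the second, and both stay in $\mathcal B$. If $s'$ is the defect after the first, then

$$|\tilde s|_{n-1}\le\frac12|s'|_{n-2}\le\frac1{4Q}|s|_{n-1}.$$

Thus (3.9) holds in all cases.

Now take differences for the pair $u=x^+$, $v=x$. We have

$$s^+=\tilde s-D_n\Delta N,\qquad\Delta\Phi_{n-1}=s-\tilde s,\qquad\Delta\Phi_n=s-s^+.$$

By (3.9) and the first estimate in (3.3),

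$$|s^+|_n\le Q|\tilde s|_{n-1}+\frac16|s-\tilde s|_{n-1}\le\Big(\frac14+\frac5{24}\Big)|s|_{n-1}\le\frac12|s|_{n-1}.$$

Using this in the second estimate in (3.3), we obtain

$$|s^+|_{n-1}\le\frac1{4Q}|s|_n+\frac1{6Q}\cdot\frac32|s|_n=\frac1{2Q}|s|_n.\qquad\square$$

### 3.2. Main theorem

In (1.4) we allow any continuous, strictly increasing function $\varphi$ on $[0,\infty)$ with $\varphi(0)=0$. We also consider the Hölder condition

$$x^\dagger-x_0=(A^*A)^\nu w,\qquad\|w\|\le\rho,\quad\nu\ge0. \tag{3.10}$$

For $\nu=0$ this holds with $\rho=\|x^\dagger-x_0\|$.

**Theorem 3.3.** *Let (1.2) and Assumptions 2.1 and 2.2 hold, and suppose that $30\Lambda Q\|x^\dagger-x_0\|\le r$. Then all iterates of (1.8)–(1.10) lie in $B$, the method stops after finitely many steps, and*

$$\|x_{n_\delta}^\delta-x^\dagger\|\le C\inf_{\beta>0}\Big(\|P_\beta(x^\dagger-x_0)\|+\frac\delta\beta\Big), \tag{3.11}$$

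*where $C$ depends only on $\theta,Q,K,\tau$. In addition:*

(i) *If $x^\dagger-x_0\perp\ker A$, then $x^\delta_{n_\delta}\to x^\dagger$ as $\delta\to0$.*

(ii) *Under (1.4), $\|x^\delta_{n_\delta}-x^\dagger\|\le2C\rho\sqrt{\psi^{-1}(\delta^2/\rho^2)}$.*

(iii) *Under (3.10), the total number of evaluations of $F$ is at most*

$$1+C'(\rho/\delta)^{\gamma/(2\nu+1)},\qquad\gamma:=1/\log_2Q,$$

*where $C'$ depends only on $Q,K,\sigma_0,\nu$.*

*Proof.* Put $b(\beta):=\|P_\beta(x^\dagger-x_0)\|$ and $b_n:=b(K\sigma_n)$. Then $b_n\le b_{n-1}\le\|x^\dagger-x_0\|$. From (3.1) we have

$$|\Phi_n(x^\dagger)|_n\le\sqrt2\,(b_n+\delta/\sigma_n). \tag{3.12}$$

Suppose that $x_n^\delta\in B$ has been constructed. It satisfies (1.9); for $n=0$ this is true because $\Phi_0(x_0)=0$. By (3.2) and (3.12),

$$\frac1\Lambda\,d_n(x_n^\delta,x^\dagger)\le|\Phi_n(x_n^\delta)-\Phi_n(x^\dagger)|_n\le4\max\{b_n,\delta/\sigma_n\}. \tag{3.13}$$

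If $\sigma_nb_n\le\delta$, this gives $\|F(x_n^\delta)-y^\delta\|\le(1+4\Lambda)\delta\le\tau\delta$. Consequently

$$\delta<\sigma_nb_n\quad\text{whenever the method does not stop at }n. \tag{3.14}$$

Assume that the method has not stopped at $n-1$. Taking differences for the pair $u=x^\delta_{n-1}$, $v=x^\dagger$, we write

$$\Phi_n(x_{n-1}^\delta)=\Phi_n(x^\dagger)+\Delta\Phi_{n-1}+D_n\Delta N.$$

By (3.3) and (3.12)–(3.14),

$$|\Phi_n(x_{n-1}^\delta)|_n\le\sqrt2\,(1+Q)\,b_{n-1}+4\big(Q+\tfrac16\big)b_{n-1}\le8Qb_{n-1}.$$

Also $\|x_{n-1}^\delta-x_0\|\le(1+4\Lambda)\|x^\dagger-x_0\|$. Hence the closed ball with centre $x_{n-1}^\delta$ and radius $24\Lambda Qb_{n-1}$ lies in $B$. Proposition 3.2 therefore applies to every cycle of stage $n$, and (1.9) is reached after at most

$$4+\log_2(\sigma_{n-1}b_{n-1}/\delta) \tag{3.15}$$

cycles. So $x_n^\delta\in B$ is well defined. Since $\sigma_nb_n\to0$, (3.14) shows that $n_\delta$ is finite.

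To prove (3.11), let $n=n_\delta$ and $\beta>0$. We consider three cases.

*Case 1: $\beta\le\sigma_n/K$.* Then $P_\beta R_j=0$ for $j\le n$, so (1.8) gives $P_\beta(x_n^\delta-x_0)=0$. Apply (3.2) and (3.1) to the pair $x_n^\delta,x^\dagger$ with $\sigma=\beta/K$. In view of (1.10), we obtain

$$\|x_n^\delta-x^\dagger\|\le\sqrt2\,\Lambda\big(b(\beta)+K(\tau+1)\delta/\beta\big).$$

*Case 2: $\sigma_n/K<\beta\le KQ\sigma_n$.* Apply Case 1 with $\beta'=\sigma_n/K$, and use $b(\beta')\le b(\beta)$ and $1/\beta'\le K^2Q/\beta$.

*Case 3: $\beta>KQ\sigma_n$.* If $n=0$, then $\beta>\|A\|$ and the error equals $b(\beta)$. If $n\ge1$, then (3.14) gives $\delta/\sigma_n<Qb_{n-1}$. By (3.13), the error is at most $4\Lambda Qb_{n-1}\le4\Lambda Q\,b(\beta)$.

This proves (3.11). Assertion (i) follows, since in that case $b(\beta)\to0$ as $\beta\to0$.

Under (1.4) we have $b(\beta)\le\rho\sqrt{\varphi(\beta^2)}$. Choose $\beta$ with $\beta^2\varphi(\beta^2)=\delta^2/\rho^2$. Then

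$$\delta/\beta=\rho\sqrt{\varphi(\beta^2)}=\rho\sqrt{\psi^{-1}(\delta^2/\rho^2)},$$

which gives (ii).

For (iii), define the real number $n^*$ by $Q^{n^*}=K\sigma_0(\rho/\delta)^{1/(2\nu+1)}$. Under (3.10),

$$\sigma_nb_n\le\rho(K\sigma_n)^{2\nu+1}=\delta\,Q^{(2\nu+1)(n^*-n)}.$$

By (3.14), every $n<n_\delta$ satisfies $n<n^*$. A cycle of stage $n+1$ has $2^n$ steps. So, by (3.15), the number of evaluations is at most

$$1+\sum_{0\le n<n^*}2^n\big(4+(2\nu+1)(n^*-n)\log_2Q\big).$$

The sum is bounded by a constant multiple of $2^{n^*}=(K\sigma_0)^\gamma(\rho/\delta)^{\gamma/(2\nu+1)}$. $\square$

In [17], optimality of the rate is understood by comparison with linear problems. The next result shows that the order in (ii) cannot be improved for any individual $F$ satisfying Assumption 2.1, at the noise levels determined by the eigenvalues of $A^*A$.

**Proposition 3.4.** *Let $\beta^2>0$ be an eigenvalue of $A^*A$, let $\delta=\rho\beta\sqrt{\varphi(\beta^2)}$, and suppose that $\delta/\beta\le r$. Then there is an $x^\dagger\in B$ satisfying (1.4) such that*

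$$\|F(x^\dagger)-F(x_0)\|\le\delta,\qquad\|x^\dagger-x_0\|\ge\frac{\rho}{5K\Lambda}\sqrt{\psi^{-1}(\delta^2/\rho^2)}.$$

*Proof.* Choose $n\ge1$ and $\sigma_0>K\|A\|$ so that $\sigma_n=2K\beta$. Let $s$ be an eigenvector for $\beta^2$ with $\|s\|=\delta/(5K\Lambda\beta)$. Then $|s|_n\le\frac32\|s\|$, and so $3\Lambda|s|_n\le r$.

Let $x^\dagger$ be the last element of the $n$-cycle from $x_0$ with target $\Phi_n(x_0)+s$. Proposition 3.2 gives $d_n(x^\dagger,x_0)\le\delta/(2K\beta)$. Thus $\|F(x^\dagger)-F(x_0)\|\le\delta$ and $\|x^\dagger-x_0\|\le\rho\sqrt{\varphi(\beta^2)}$.

By (3.7), $P_{2\beta}(x^\dagger-x_0)=s$. This gives the lower bound. It also gives $P_\beta(x^\dagger-x_0)=0$, which together with the bound on $\|x^\dagger-x_0\|$ implies (1.4). $\square$

## 4. A lower bound for the number of evaluations

Under the hypotheses of [17], the iteration (1.3) with geometrically decreasing $\alpha_k$ stops after $O(\log(1/\delta))$ steps. We now show that this count cannot be reached in general under (1.7).

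By a *method with $m$ evaluations* we mean any deterministic procedure of the following kind. It knows $A$, $x_0$, $\theta$, $\nu$, $\rho$ and the exact data $y$. It chooses points $x^1,\dots,x^m\in X$ one after another. After each choice it receives the germ of $F$ at that point, which includes the value and the derivatives of all orders as operators. Finally it returns a point $\hat x$.

We assume that $A$ is injective and that, for some $c_0,\mu>0$,

$$\dim\operatorname{ran}(P_{2\beta}-P_\beta)\ge c_0\,\beta^{-1/\mu}\quad\text{for all sufficiently small }\beta>0. \tag{4.1}$$

This holds if $A$ is compact and its $k$-th singular value is asymptotic to a positive multiple of $k^{-\mu}$.

**Theorem 4.1.** *Let $A$ be injective and satisfy (4.1). Let $\theta\in(0,1)$ and $\nu>0$, and put*

$$1/\gamma_*:=\log_2(1/\theta)+3+\mu.$$

*There is a constant $c>0$, depending only on $A,\mu,\theta,\nu$, with the following property. For every $\rho>0$, every $m\ge1$ and every method with $m$ evaluations, there are an injective $C^\infty$ map $F:X\to Y$ and an element $x^\dagger$ satisfying (3.10) such that $F'(x_0)=A$, Assumption 2.1 holds with this $\theta$ and $r=\infty$, and the method applied to $y=F(x^\dagger)$ has error*

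$$\|\hat x-x^\dagger\|\ge c\,\rho\,m^{-2\nu/\gamma_*}.$$

The proof uses a chain of hidden directions, of which each evaluation reveals only one. This device goes back to Nemirovsky and Yudin [20]; for chains of smooth functions that are flat near zero, see [5]. The new point is a choice of weights by which a chain of length $2^n$ fits into $n+1$ spectral bands while (1.7) is preserved.

*Proof.* We may take $x_0=0$.

*Step 1: the operators.* Let $n$ be the least integer with $2^n\ge m+2$, so that $2^n\le6m$. Put

$$\beta_l:=c_12^{-\mu n}(\theta/8)^l,\qquad X_l:=\operatorname{ran}(P_{2\beta_l}-P_{\beta_l}),\qquad0\le l\le n.$$

By (4.1), we can fix $c_1>0$, independently of $n$, so that $\dim X_l\ge2^{n+1}$ for all $l$. The spaces $X_l$ are mutually orthogonal, and so are their images under $A$. On $X_l$ we have $\beta_l\|h\|\le\|Ah\|\le2\beta_l\|h\|$.

For $1\le i\le2^n$, let $2^{l(i)}$ be the largest power of $2$ dividing $i$, let $o(i)$ be the number of ones in the binary expansion of $i$, and let $i^-:=i-2^{l(i)}$. Put

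$$a:=\tfrac12\rho\beta_n^{2\nu},\qquad a_i:=a\,2^{l(i)-n}\theta^{o(i)-1},\qquad\omega_i:=\beta_{l(i)}a_i.$$

Choose $\chi\in C^\infty(\mathbb R)$ which vanishes near $0$ and satisfies $0\le\chi'\le1$ and $\chi(t)\ge t-2^{-n-1}$. For orthonormal vectors $e_i\in X_{l(i)}$, to be chosen in Step 3, define

$$F:=A\circ H,\qquad H(x):=x-\sum_{i=2}^{2^n}a_i\,\chi\Big(\frac{\langle x,e_{i-1}\rangle}{a_{i-1}}\Big)e_i,\qquad y:=a_1Ae_1. \tag{4.2}$$

The map $H$ is triangular and hence bijective. So $F$ is smooth and injective, and $F'(0)=A$.

The solution of $F(x)=y$ is $x^\dagger=\sum_ia_it_ie_i$, where $t_1=1$ and $t_i=\chi(t_{i-1})$. Thus $\frac12\le t_i\le1$ for all $i$. For $1\le d\le n$ there are $2^{d-1}$ indices with $l(i)=n-d$, and therefore

$$\|x^\dagger\|^2\le a^2\Big(1+\sum_{d\ge1}2^{d-1}4^{-d}\Big)=\tfrac32a^2.$$

Since $P_{\beta_n}x^\dagger=0$, condition (3.10) follows.

*Step 2: verification of (1.7).* Let $u,v\in X$. Put $\xi_0:=0$ and

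$$\xi_i:=\langle\Delta x,e_i\rangle/a_i,\qquad\eta_i:=\langle\Delta H,e_i\rangle/a_i.$$

By Bessel's inequality,

$$\sum_ia_i^2\xi_i^2\le\|\Delta x\|^2,\qquad\sum_i\omega_i^2\eta_i^2\le\|A\Delta H\|^2=\|\Delta F\|^2. \tag{4.3}$$

By the mean value theorem there are $\vartheta_i\in[0,1]$ with

$$\Delta N=-\sum_ia_i\vartheta_i\xi_{i-1}Ae_i,\qquad\xi_i=\eta_i+\vartheta_i\xi_{i-1}.$$

Applying the second relation repeatedly, from the index $i-1$ down to $i^-+1$, we get

$$\vartheta_i\xi_{i-1}=\vartheta_i'\,\xi_{i^-}+\sum_{i^-<j<i}\vartheta_{ij}\eta_j$$

with all coefficients in $[0,1]$. Hence $\Delta N=-Ah_1-Ah_2$, where

$$h_1:=\sum_ia_i\vartheta'_i\,\xi_{i^-}e_i,\qquad h_2:=\sum_ia_i\Big(\sum_{i^-<j<i}\vartheta_{ij}\eta_j\Big)e_i.$$

If $i^-=j\ge1$, then $i=j+2^l$ for some $l<l(j)$, and $a_i/a_j=\theta\,2^{l-l(j)}$. So (4.3) gives

$$\|h_1\|^2\le\frac{\theta^2}3\sum_ja_j^2\xi_j^2\le\theta^2\|\Delta x\|^2.$$

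If $i^-<j<i$, then $d:=l(i)-l(j)\ge1$. The binary ones of $j-i^-$ lie in the positions $l(j),\dots,l(i)-1$, and so $o(j)\le o(i)-1+d$. It follows that

$$\omega_i/\omega_j=(\theta/4)^d\,\theta^{o(i)-o(j)}\le\theta\,4^{-d}.$$

For fixed $d$, each $i$ is paired with at most $2^{d-1}$ indices $j$. Each $j$ is paired with at most one $i$, because the intervals $(i^-,i)$ with a given value of $l(i)$ are disjoint. We split $h_2$ according to $d$, and use the Cauchy-Schwarz inequality and (4.3) in each part. This gives

$$\|Ah_2\|\le2\theta\sum_{d\ge1}2^{(d-1)/2}4^{-d}\,\|\Delta F\|=\frac{2\theta}{4-\sqrt2}\|\Delta F\|\le\theta\|\Delta F\|.$$

Since $|\langle\Delta N,z\rangle|\le\|h_1\|\|A^*z\|+\|Ah_2\|\|z\|$, inequality (1.7) holds on $X$.

*Step 3: choice of the directions.* Fix a unit vector $e_1\in X_0$. This determines $y$. When the method has chosen $x^k$, take a unit vector $e_{k+1}\in X_{l(k+1)}$ orthogonal to $e_1,\dots,e_k$ and to $x^1,\dots,x^k$. Answer with the germ at $x^k$ of the map (4.2), with the sum cut off after $i=k+1$.

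When the method has returned $\hat x$, choose the remaining vectors $e_i$, $m+2\le i\le2^n$, orthogonal to the earlier ones and to $x^1,\dots,x^m,\hat x$. Each choice involves fewer than $2^{n+1}$ linear constraints, so it is possible.

For $i\ge k+2$ we have $\langle x^k,e_{i-1}\rangle=0$, so the omitted terms vanish near $x^k$. All the answers are therefore correct for the final map $F$. Since $\hat x\perp e_{2^n}$ and $a_{2^n}=a$,

$$\|\hat x-x^\dagger\|\ge\langle x^\dagger,e_{2^n}\rangle\ge\frac a2=\frac\rho4\big(c_12^{-n/\gamma_*}\big)^{2\nu}\ge c\,\rho\,m^{-2\nu/\gamma_*}.\qquad\square$$

**Corollary 4.2.** *Let $A,\theta,\nu$ be as in Theorem 4.1. Consider all problems with $F'(x_0)=A$ that satisfy (1.2), (3.10) and Assumption 2.1 with $r=\infty$. For $\delta\le\rho$, the method (1.8)–(1.10) with the parameters (2.1) attains the error $O(\rho^{1/(2\nu+1)}\delta^{2\nu/(2\nu+1)})$ on this class with $O((\rho/\delta)^{\gamma/(2\nu+1)})$ evaluations. For small $\delta/\rho$, every deterministic method attaining this order needs at least $c'(\rho/\delta)^{\gamma_*/(2\nu+1)}$ evaluations in the worst case, with $c'>0$ independent of $\delta$ and $\rho$. The exponents satisfy*

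$$\log_2(1/\theta)-4\le1/\gamma\le1/\gamma_*=\log_2(1/\theta)+3+\mu.$$

*In particular, $\gamma/\gamma_*\to1$ as $\theta\to0$.*

*Proof.* Combine Theorems 3.3 and 4.1, noting that exact data satisfy (1.2). The choice (2.1) gives $1/(14\theta)\le Q\le2/\theta$. $\square$

## 5. Examples

### 5.1. A semilinear backward heat equation

Let $\Omega\subset\mathbb R^d$ be bounded and open, let $T>0$, and let $X=Y=L^2(\Omega)$. Let $f\in C^1(\mathbb R)$ satisfy $|f'|\le\ell$, and let $f'$ be Lipschitz with constant $\ell_1$. Denote by $\mathcal L$ the negative Laplacian with Dirichlet boundary conditions. Define $F(x):=U_x(T)$, where

$$\partial_tU_x+\mathcal LU_x=f(U_x),\qquad U_x(0)=x.$$

Regularization methods which modify the differential equation itself are known for this problem; see, for example, [19]. The method (1.8) needs only $A$ and a solver for the forward problem.

**Theorem 5.1.** *For every $x_0\in L^2(\Omega)$, the derivative $A=F'(x_0)$ exists and is injective. For every $\theta\in(0,1)$, Assumption 2.1 holds with some $r>0$. Moreover,*

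$$\|P_\beta h\|\le C\,|\log\beta|^{-1/2}\|h\|_{H^1},\qquad h\in H_0^1(\Omega),\quad0<\beta\le\tfrac12. \tag{5.1}$$

*Proof.* We first recall the logarithmic convexity estimate (cf. [1], [3]). If $\partial_tw+\mathcal Lw=Vw$ with a measurable potential $|V|\le\ell$, then

$$\|w(t)\|\le C_1\|w(0)\|^{1-t/T}\|w(T)\|^{t/T},\qquad C_1:=e^{2\ell T+\ell^2T^2/2}. \tag{5.2}$$

By density it suffices to prove this for $0\ne w(0)\in H_0^1(\Omega)$. As long as $w\neq0$, the quotient $E:=\|\nabla w\|^2/\|w\|^2$ satisfies

$$E'=\frac{2\langle(\mathcal L-E)w,Vw\rangle-2\|(\mathcal L-E)w\|^2}{\|w\|^2}\le\frac{\ell^2}2,\qquad\big|(\log\|w\|)'+E\big|\le\ell.$$

Hence $w$ does not vanish on $[0,T]$. Also, $\log\|w(t)\|$ differs by at most $\ell T+\ell^2T^2/4$ from the convex function

$$\log\|w(0)\|+\int_0^t\big(\ell^2t'/2-E(t')\big)\,dt'.$$

This gives (5.2).

For $u,v\in B$, the difference $w=U_u-U_v$ solves the linear equation with potential $V=\int_0^1f'(U_v+\lambda w)\,d\lambda$. Put $V_0:=f'(U_{x_0})$, and let $A$ be the solution operator from time $0$ to time $T$ for the potential $V_0$. Comparison with the heat kernel of $\mathbb R^d$ gives

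$$\|U_u(t)-U_{x_0}(t)\|_\infty\le e^{\ell T}t^{-d/4}r,$$

and the same for $v$. Therefore

$$\int_0^T\|V(t)-V_0(t)\|_\infty\,dt\le\varepsilon(r):=\int_0^T\min\{2\ell,\ \ell_1e^{\ell T}t^{-d/4}r\}\,dt.$$

By dominated convergence, $\varepsilon(r)\to0$ as $r\to0$.

Given $z\in Y$, let $w^*$ solve $-\partial_tw^*+\mathcal Lw^*=V_0w^*$ with $w^*(T)=z$. Then $w^*(0)=A^*z$. Integrating the derivative of $\langle w,w^*\rangle$, we find

$$\langle\Delta F-A\Delta x,z\rangle=\int_0^T\langle(V-V_0)w,w^*\rangle\,dt.$$

Apply (5.2) to $w$ and, with time reversed, to $w^*$. This gives

$$\|w(t)\|\,\|w^*(t)\|\le C_1^2\big(\|\Delta x\|\|A^*z\|\big)^{1-t/T}\big(\|\Delta F\|\|z\|\big)^{t/T}.$$

So (1.7) holds with the constant $C_1^2\varepsilon(r)$. As this tends to zero and $F$ is Lipschitz, $A$ is the Fréchet derivative of $F$ at $x_0$. It is injective by (5.2).

For (5.1), let $e$ be a unit vector in $\operatorname{ran}P_\beta$, and let $w$ solve the equation with potential $V_0$ and $w(0)=e$. Put $\lambda:=|\log\beta|/T$. Since $\|w(T)\|\le\beta$, (5.2) gives $\|w(t)\|\le C_1\exp(-\lambda t)$. The energy identity with weight $\exp(\lambda t)$ yields

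$$\int_0^T\exp(\lambda t)\|\nabla w\|^2\,dt\le\tfrac12+\big(\ell+\tfrac\lambda2\big)\int_0^T\exp(\lambda t)\|w\|^2\,dt\le C.$$

Hence $\int_0^T\|\nabla w\|\,dt\le C\lambda^{-1/2}$. Consequently

$$\langle e,h\rangle=\langle w(T),h\rangle+\int_0^T\big(\langle\nabla w,\nabla h\rangle-\langle V_0w,h\rangle\big)\,dt\le C\lambda^{-1/2}\|h\|_{H^1}.$$

Taking the supremum over $e$ proves (5.1). $\square$

By Theorem 3.3, the method converges for all $x^\dagger$ in an $L^2$ neighbourhood of $x_0$. If also $x^\dagger-x_0\in H^1_0(\Omega)$, the choice $\beta=\sqrt\delta$ in (3.11) gives the error $O(|\log\delta|^{-1/2})$. For any prescribed $\gamma>0$, the cost is $O(\delta^{-\gamma})$ with suitable parameters on a sufficiently small neighbourhood.

### 5.2. A potential from one boundary trace

Let $X=L^2(0,1)$ and $Y=L^2(0,T)$, and fix a flux $0\ne f\in L^2(0,T)$. For $q\in X$ let $F(q):=U(1,\cdot)$, where

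$$U_t=U_{\xi\xi}-q(\xi)U,\qquad U(\xi,0)=0,\quad U(0,t)=0,\quad U_\xi(1,t)=f(t).$$

Uniqueness for problems of this type is classical [21]. In [13], range invariance for such problems is obtained by allowing $q$ to depend on time and penalizing that dependence. Here the parameter space is left unchanged.

**Theorem 5.2.** (a) *For every $x_0=q_0\in L^2(0,1)$, the derivative $A=F'(q_0)$ exists and is injective. For every $\theta\in(0,1)$, Assumption 2.1 holds with some $r>0$.*

(b) *For $q_0=0$, neither (1.5) nor (1.6) holds on any ball about $q_0$, whatever the value of $C_0$.*

*Proof.* For $s\in\mathbb C$, let $\phi_q(\xi)=\phi_q(\xi,s)$ solve $\phi''=(s+q)\phi$ with $\phi(0)=0$ and $\phi'(0)=1$. Thus $\phi_0(\xi)=\sinh(\xi\sqrt s)/\sqrt s$. We use two standard facts.

First, $\phi_q(\xi)$ and $\phi_q'(\xi)$ are entire in $s$ and in complex-valued $q\in L^2(0,1)$. Uniformly for bounded $q$, $\xi\in[0,1]$ and $|s|\ge1$,

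$$|\phi_q(\xi)|+|\phi_q'(\xi)-\cosh(\xi\sqrt s)|\le C|s|^{-1/2}e^{\xi\operatorname{Re}\sqrt s} \tag{5.3}$$

(see [22, Chapter 1]).

Second, there is a continuous kernel $k_q$, independent of $s$, such that

$$\phi_q(\xi)=\phi_0(\xi)+\int_0^\xi k_q(\xi,\eta)\phi_0(\eta)\,d\eta \tag{5.4}$$

(see [18, Section 1.2]). The successive approximations defining $k_q$ converge uniformly on bounded sets of $q$. So $q\mapsto k_q$ is continuous from $L^2$ to the supremum norm.

Let $\Sigma:=\{s:|\arg(s-s_0)|\le3\pi/4\}$ with $s_0>0$ large. By (5.3), $|\phi_q'(1)|$ is bounded above and below by positive multiples of $e^{\operatorname{Re}\sqrt s}$, for $s\in\Sigma$ and complex $q$ with $\|q-q_0\|\le1$. By the Schwarz lemma, the function $m_q(s):=\phi_q'(1)/\phi_{q_0}'(1)$ satisfies

$$\sup_\Sigma|m_q-1|\le C\|q-q_0\|. \tag{5.5}$$

For a bounded holomorphic function $m$ on $\Sigma$, let $m(\partial_t)$ be the causal operator on $L^2(0,T)$ which multiplies Laplace transforms by $m$. Its norm is at most $e^{s_0T}\sup_\Sigma|m|$.

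If $m=O(|s|^{-1/2})$, then $m(\partial_t)$ is convolution with a locally integrable kernel that is analytic for $t>0$. If in addition $m(\partial_t)f=0$, then Titchmarsh's convolution theorem shows that the kernel vanishes on an interval, and hence everywhere. For such $m$ we therefore have

$$m(\partial_t)f=0\ \Longrightarrow\ m=0. \tag{5.6}$$

(a) Laplace transformation gives $F(q)=(\phi_q(1)/\phi_q'(1))(\partial_t)f$. Since $(\phi_q\phi_p'-\phi_q'\phi_p)'=(p-q)\phi_q\phi_p$,

$$F(q)-F(p)=-\left(\frac{\int_0^1(q-p)\phi_q\phi_p\,d\xi}{\phi_q'(1)\phi_p'(1)}\right)(\partial_t)f. \tag{5.7}$$

Multiply the formulas (5.4) for $q$ and $p$, and use

$$\phi_0(\eta)\phi_0(\eta')=\phi_0\big(\tfrac{\eta+\eta'}2\big)^2-\phi_0\big(\tfrac{|\eta-\eta'|}2\big)^2.$$

This gives the classical representation

$$\phi_q(\xi)\phi_p(\xi)=\phi_0(\xi)^2+\int_0^\xi k_{q,p}(\xi,\eta)\phi_0(\eta)^2\,d\eta,$$

where the bounded kernel $k_{q,p}$ depends continuously on $(q,p)$ in the supremum norm. Hence

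$$\int_0^1h\,\phi_q\phi_p\,d\xi=\int_0^1(V_{q,p}h)\,\phi_0^2\,d\xi,\qquad(V_{q,p}h)(\eta):=h(\eta)+\int_\eta^1k_{q,p}(\xi,\eta)h(\xi)\,d\xi.$$

The Volterra operators $V_{q,p}$ are invertible on $X$ and depend continuously on $(q,p)$ in norm. Put $V:=V_{q_0,q_0}$. By (5.5) and (5.7), $F$ is differentiable at $q_0$, with

$$Ah=-\left(\frac{\int_0^1h\,\phi_{q_0}^2\,d\xi}{\phi'_{q_0}(1)^2}\right)(\partial_t)f, \tag{5.8}$$

and

$$(m_qm_p)(\partial_t)\big(F(q)-F(p)\big)=A\,V^{-1}V_{q,p}(q-p).$$

Both $(m_qm_p)(\partial_t)$ and $V^{-1}V_{q,p}$ tend to the identity in norm as $q,p\to q_0$. So, for small $r$, condition (2.2) holds with $h=V^{-1}V_{q,p}(q-p)$.

If $Ah=0$, then (5.6) gives $\int_0^1(Vh)\sinh^2(\xi\sqrt s)\,d\xi=0$ for all $s$. Thus $Vh$ is orthogonal to $\xi^2,\xi^4,\dots$, and $h=0$.

(b) Suppose that (1.6) holds on a ball about $0$. For a small constant potential $c\ne0$, the mean value theorem gives $|\langle F(c)-F(0),z\rangle|\le C\|A^*z\|$ for all $z$. Hence $F(c)-F(0)=Ah$ for some $h$. By (5.6) and analytic continuation,

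$$\frac{\tanh\sqrt{s+c}}{\sqrt{s+c}}=\frac{\tanh\sqrt s}{\sqrt s}-\frac{\int_0^1h\phi_0^2\,d\xi}{\cosh^2\sqrt s}.$$

The left side has a pole at $s=-\pi^2/4-c$, and the right side does not. This is a contradiction.

Next, (1.5) would imply $\|F'(q)h\|\le(1+C_0)\|Ah\|$ for all $h$. Let $q$ equal $0$ on $(0,\frac12)$ and a small constant $c\neq0$ on $(\frac12,1)$. Take an odd function $\varrho\in C_c^\infty(-1,1)$ with $\int_0^1\varrho=1$, and put

$$h_\varepsilon(\xi):=\varepsilon^{-3}\varrho''\big((\xi-\tfrac12)/\varepsilon\big),\qquad0<\varepsilon<\tfrac14.$$

The function $\zeta:=\phi_q^2/\phi_q'(1)^2$ is $C^1$ in $\xi$, and $\zeta''$ jumps by $2c\,\zeta(\frac12)$ at $\xi=\frac12$. Elsewhere

$$\zeta'''=8(s+q)\phi_q\phi_q'/\phi_q'(1)^2,$$

which by (5.3) is bounded uniformly for $\xi\le\frac34$ and $s\in\Sigma$. Two integrations by parts give

$$\int_0^1h_\varepsilon\zeta\,d\xi=2c\,\zeta(\tfrac12)+O(\varepsilon)\quad\text{uniformly on }\Sigma.$$

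By (5.8), with $q$ in place of $q_0$, and by (5.6), $F'(q)h_\varepsilon$ has a nonzero limit as $\varepsilon\to0$. The same computation with $c=0$ gives $Ah_\varepsilon\to0$. Hence (1.5) fails. $\square$

## 6. Concluding remarks

One linearization suffices for local order optimal regularization whenever the fixed point equation (2.3) is stable in the sense of Proposition 2.4(iii). The nonlinearity may act on both sides of $A$, and the source condition involves only $A$, as in [17]. The method requires a bound for $\theta$ and the spectral decomposition of $A$, but no knowledge of the smoothness of $x^\dagger$.

The price of this generality is a number of steps bounded by a power of $1/\delta$. When a one-sided condition is known to hold with a small constant, (1.3) has the better cost bound. For the class in Corollary 4.2 a power cannot be avoided, and computing new derivatives does not improve the exponent to leading order as $\theta\to0$.

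The lower bound has limits. It concerns deterministic methods. The operators constructed in its proof depend on $m$, and no common bound on their second derivatives is asserted. Hypothesis (4.1) excludes exponentially ill-posed problems, so we make no claim about the least possible cost for the examples of Section 5. The exact exponent for a fixed $\theta$, and in particular its behaviour as $\theta\to1$, remains open.

## References

[1] Agmon, S., Nirenberg, L. (1967): Lower bounds and uniqueness theorems for solutions of differential equations in a Hilbert space, Comm. Pure Appl. Math., 20, 207-229.

[2] Bakushinskii, A.B. (1992): The problem of the convergence of the iteratively regularized Gauss-Newton method, Comput. Math. Math. Phys., 32, 1353-1359.

[3] Bardos, C., Tartar, L. (1973): Sur l'unicité rétrograde des équations paraboliques et quelques questions voisines, Arch. Rational Mech. Anal., 50, 10-25.

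[4] Blaschke, B., Neubauer, A., Scherzer, O. (1997): On convergence rates for the iteratively regularized Gauss-Newton method, IMA J. Numer. Anal., 17, 421-436.

[5] Carmon, Y., Duchi, J.C., Hinder, O., Sidford, A. (2020): Lower bounds for finding stationary points I, Math. Program., 184, 71-120.

[6] Deuflhard, P., Engl, H.W., Scherzer, O. (1998): A convergence analysis of iterative methods for the solution of nonlinear ill-posed problems under affinely invariant conditions, Inverse Problems, 14, 1081-1106.

[7] George, S., Jidesh, P. (2025): A class of frozen regularized Gauss-Newton methods under weak conditions, in the series Industrial and Applied Mathematics, Springer, doi:10.1007/978-981-95-2196-8_25.

[8] Georgiou, T.T., Smith, M.C. (1990): Optimal robustness in the gap metric, IEEE Trans. Automat. Control, 35, 673-686.

[9] Hackbusch, W. (1985): Multi-Grid Methods and Applications, Springer, Berlin.

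[10] Hanke, M., Neubauer, A., Scherzer, O. (1995): A convergence analysis of the Landweber iteration for nonlinear ill-posed problems, Numer. Math., 72, 21-37.

[11] Jin, Q. (2010): On a class of frozen regularized Gauss-Newton methods for nonlinear inverse problems, Math. Comp., 79, 2191-2211.

[12] Kaltenbacher, B. (1998): A posteriori parameter choice strategies for some Newton type methods for the regularization of nonlinear ill-posed problems, Numer. Math., 79, 501-528.

[13] Kaltenbacher, B. (2022): Convergence guarantees for coefficient reconstruction in PDEs from boundary measurements by variational and Newton type methods via range invariance, arXiv:2209.12596.

[14] Kaltenbacher, B. (2024): Convergence rates under a range invariance condition with application to electrical impedance tomography, arXiv:2403.18704.

[15] Kelner, J., Marsden, A., Sharan, V., Sidford, A., Valiant, G., Yuan, H. (2021): Big-Step-Little-Step: Efficient gradient methods for objectives with multiple scales, arXiv:2111.03137.

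[16] Kindermann, S., Hofmann, B. (2025): Operator ordering by ill-posedness in Hilbert and Banach spaces, arXiv:2502.03164.

[17] Mahale, P., Nair, M.T. (2009): A simplified generalized Gauss-Newton method for nonlinear ill-posed problems, Math. Comp., 78, 171-184.

[18] Marchenko, V.A. (1986): Sturm-Liouville Operators and Applications, Birkhäuser, Basel.

[19] Nam, P.T. (2010): An approximate solution for nonlinear backward parabolic equations, J. Math. Anal. Appl., 367, 337-349.

[20] Nemirovsky, A.S., Yudin, D.B. (1983): Problem Complexity and Method Efficiency in Optimization, Wiley, Chichester.

[21] Pierce, A. (1979): Unique identification of eigenvalues and coefficients in a parabolic problem, SIAM J. Control Optim., 17, 494-499.

[22] Pöschel, J., Trubowitz, E. (1987): Inverse Spectral Theory, Academic Press, Boston.
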